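\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{float}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{On the Stopping Rule of an Adaptive Stochastic Mirror Descent Algorithm
with Functional Constraints: a Counterexample and Short Proofs of Corrected
Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{On the Stopping Rule of Adaptive Stochastic Mirror Descent}
\institute{}
\maketitle

\begin{abstract}
The main theorem of Alkousa (arXiv:1904.09513) asserts that an adaptive
stochastic mirror descent algorithm returns an expected $\eps$-solution of a
constrained convex problem within $K=\lceil 4M^2\Theta_0^2/\eps^2\rceil$
iterations. This assertion is false, so it has no proof at full strength. On a
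one-dimensional linear problem the expected error is at least $1/2$ for every
$\eps<1/2$. We give short proofs of two corrected theorems. For the unchanged
algorithm, the assertion holds with the same constants when each run is
weighted by its number of productive steps. If only the stopping rule is
changed, the output is an expected $\eps$-solution in the original sense. The
new rule uses the bound $M$ on the stochastic subgradients. It takes
$O(K\ln(2+\lambda))$ iterations on average, where $\lambda$ is at most
$\sqrt{K}$ and at most any Lagrange multiplier. We also show that neither the
knowledge of $M$ nor the randomness of the iteration count can be avoided in
general.
\end{abstract}

\section{Introduction}

A convex problem with functional constraints can be solved by switching between
two kinds of subgradient steps. A step uses the objective when the current point
is nearly feasible, and a violated constraint otherwise. The scheme is due to
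Polyak \cite{Polyak}, and its mirror descent form to Nemirovski and Yudin
\cite{NY}. Stochastic mirror descent is analysed in \cite{NJLS}, and a
stochastic switching method in \cite{LanZhou}.

Bayandina \cite{Bayandina} and Bayandina et al.\ \cite{BDGST} proposed a
stochastic switching method whose step-sizes and stopping rule use the observed
subgradient norms in place of Lipschitz constants. Alkousa \cite{Alkousa}
allowed this method to use any violated constraint. All three papers claim an
accuracy guarantee in expectation, and they share one argument. It consists of a
one-step inequality, a summation by parts, an auxiliary inequality proved by
induction, and a division by the number of productive steps, after which
expectations are taken. The last step is invalid, because that number depends on
the noise.

Difficulties of this kind are known. Averages over an adaptively chosen number
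of samples are biased in general \cite{SRR}. Upadhyay et al.\
\cite[Appendix B]{Upadhyay} point out a related misuse of the random switching
set in another analysis. A high-probability bound for switching mirror descent,
with a fixed step-size and horizon, is derived from the Azuma--Hoeffding
inequality in \cite[Sect.~4.2]{BDGST}. Aolaritei and Jordan \cite{AJ} give
data-dependent stopping rules, valid with high probability, for stochastic
gradient descent without functional constraints.

The subject of this paper is the main theorem of \cite{Alkousa} (Theorem~2
there). \emph{We do not prove it as stated, because it is false.} We refute it
and prove two replacements. Theorem~\ref{th:old} keeps the algorithm and the
iteration bound, and corrects the notion of accuracy. Its proof needs one
telescoping inequality and the tower property. Theorem~\ref{th:new} keeps the
assumptions, the iterates, the output and the notion of accuracy, and corrects
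the stopping rule. Its proof uses the exponential supermartingale that underlies
the Azuma--Hoeffding inequality. As far as we know, the counterexamples and the
new rule have not appeared before.

Section~\ref{sec:basics} fixes the setting and proves the deterministic lemma.
Section~\ref{sec:old} treats the original algorithm and Section~\ref{sec:new}
the modified one. Section~\ref{sec:limits} shows what a modification cannot
achieve. Results of other papers are numbered as in their arXiv versions.

\section{Problem Statement and Mirror Descent Basics}\label{sec:basics}

The setting is that of \cite{Alkousa}. We work in a finite-dimensional space
$\mathbb V$ with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. The functions
$f,g_1,\dots,g_m$ are convex and Lipschitz on a closed convex set
$Q\subset\mathbb V$, with constant $M_f$ for $f$ and $M_g$ for each $g_j$. Put
$g=\max_j g_j$. Let $x_*$ solve
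\begin{equation}\label{problem}
f(x)\to\min_{x\in Q,\; g(x)\le 0},
\end{equation}
and put $f_*=f(x_*)$. Given $\eps>0$, a random point $\hat x\in Q$ is an
\emph{expected $\eps$-solution} if
\begin{equation}\label{solution}
\E f(\hat x)-f_*\le\eps\qquad\text{and}\qquad g(\hat x)\le\eps\quad\text{a.s.}
\end{equation}

Function values are available exactly. Subgradients are available through
estimates, drawn with fresh independent randomness at each call, such that for
all $x\in Q$ and all $j$
\begin{equation}\label{oracle}
\begin{aligned}
\E\nabla f(x,\xi)&\in\partial f(x), &\qquad
\|\nabla f(x,\xi)\|_*&\le M_f\quad\text{a.s.},\\
\E\nabla g_j(x,\zeta)&\in\partial g_j(x), &
\|\nabla g_j(x,\zeta)\|_*&\le M_g\quad\text{a.s.}
\end{aligned}
\end{equation}
(In \cite{Alkousa} the second line is written for $g$ and used for each $g_j$.)

Let $d$ be continuously differentiable and $1$-strongly convex on $Q$. Define
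\begin{gather*}
V_x(y)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle,\\
\mathrm{Mirr}_x(p)=\arg\min_{u\in Q}\{\langle p,u\rangle+V_x(u)\}.
\end{gather*}
A bound $\Theta_0^2$ on the divergence is known, with $\Theta_0>0$, so that
\begin{equation}\label{theta}
\tfrac12\|x-y\|^2\le V_x(y)\le\Theta_0^2\qquad(x,y\in Q).
\end{equation}
Throughout,
\[
M=\max\{M_f,M_g\},\qquad
K=\left\lceil\frac{4M^2\Theta_0^2}{\eps^2}\right\rceil,
\qquad\text{so that}\quad 2M\Theta_0\le\eps\sqrt K .
\]

The next lemma is the standard regret bound for adaptive step-sizes, cf.\
\cite{ACG,DHS,Bayandina}. We arrange its proof so that it needs neither a
summation by parts nor an auxiliary induction.

\begin{lemma}\label{lem}
Let $x^0\in Q$ and $p_0,p_1,\ldots\in\mathbb V^*$. Put
$S_n=\big(\sum_{k<n}\|p_k\|_*^2\big)^{1/2}$ and
\begin{equation}\label{step}
x^{k+1}=\mathrm{Mirr}_{x^k}\big(\Theta_0\,p_k/S_{k+1}\big),
\end{equation}
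with $x^{k+1}=x^k$ if $S_{k+1}=0$. Then the numbers
$a_k=\langle p_k,x^k-x_*\rangle$ satisfy
$\sum_{k<n}a_k\le2\Theta_0S_n$ for every $n$.
\end{lemma}

\begin{proof}
Write $V_k=V_{x^k}(x_*)$. Since $S_0=0$ and $V_n\ge0$, it suffices to sum the
inequalities
\begin{equation}\label{telescope}
a_k\le2\Theta_0(S_{k+1}-S_k)+(S_kV_k-S_{k+1}V_{k+1})/\Theta_0 .
\end{equation}
Both sides of \eqref{telescope} vanish if $S_{k+1}=0$. Otherwise let
$h=\Theta_0/S_{k+1}$. The optimality condition for \eqref{step} gives
\begin{align*}
h\langle p_k,x^{k+1}-x_*\rangle
&\le\langle\nabla d(x^{k+1})-\nabla d(x^k),x_*-x^{k+1}\rangle\\
&=V_k-V_{k+1}-V_{x^k}(x^{k+1}).
\end{align*}
By \eqref{theta} and Young's inequality,
$h\langle p_k,x^k-x^{k+1}\rangle\le\frac12h^2\|p_k\|_*^2+V_{x^k}(x^{k+1})$.
Adding the two bounds and dividing by $h$, we obtain
\[
a_k\le\Theta_0\frac{S_{k+1}^2-S_k^2}{2S_{k+1}}
+\frac{(S_{k+1}-S_k)V_k}{\Theta_0}
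+\frac{S_kV_k-S_{k+1}V_{k+1}}{\Theta_0}.
\]
Each of the first two terms is at most $\Theta_0(S_{k+1}-S_k)$, because
$S_k\le S_{k+1}$ and $V_k\le\Theta_0^2$. \qed
\end{proof}

\section{Adaptive Stochastic Mirror Descent Algorithm}\label{sec:old}

Algorithm~\ref{alg:old} is Algorithm~2 of \cite{Alkousa}. Step $k$ is
\emph{productive} if $g(x^k)\le\eps$. Let $I_n$ be the set of productive steps
$k<n$. When $I_n\ne\emptyset$, let $\bar x^n=|I_n|^{-1}\sum_{k\in I_n}x^k$. We
write $N$ for the number of iterations performed, and $N_I=|I_N|$. For the
analysis, the iteration is continued beyond $N$.

\begin{algorithm}[H]
\caption{Adaptive stochastic mirror descent \cite{Alkousa}.}\label{alg:old}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $x^0\in Q$, $d$, $\Theta_0$.
\STATE $n\leftarrow0$
\REPEAT
\IF{$g(x^n)\le\eps$}
\STATE $p_n:=\nabla f(x^n,\xi^n)$
\ELSE
\STATE choose $j(n)$ with $g_{j(n)}(x^n)>\eps$, then draw
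$p_n:=\nabla g_{j(n)}(x^n,\zeta^n)$
\ENDIF
\STATE compute $x^{n+1}$ by \eqref{step}; $n\leftarrow n+1$
\UNTIL{$2\Theta_0S_n\le\eps n$}
\ENSURE $\bar x^N$, where $N=n$.
\end{algorithmic}
\end{algorithm}

Theorem~2 of \cite{Alkousa} asserts that $N\le K$ and that $\bar x^N$ satisfies
\eqref{solution}.

\subsection{Counterexamples}

Take $Q=[-1,1]$, $d(x)=x^2/2$, $\Theta_0=\sqrt2$, $x^0=0$, $m=1$, $f(x)=x$ and
any $\eps\in(0,1/2)$. In both examples $g$ also has slope $1$. Let every
stochastic gradient equal $-\eps/3$ or $2+\eps/3$, each with probability $1/2$.
Then \eqref{oracle} holds with $M_f=M_g=3$. If $p_0=-\eps/3$, then
$2\Theta_0S_1=\frac{2\sqrt2}{3}\eps<\eps$. So with probability $1/2$ the
algorithm stops at $N=1$.

\begin{example}\label{ex:error}
Let $g(x)=x-1$. Every point of $Q$ is feasible and $f_*=-1$, so the error
$f(\bar x^N)-f_*$ is never negative. If $N=1$, the output is $x^0=0$ and the
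error is $1$. Hence
\[
\E f(\bar x^N)-f_*\ge\tfrac12>\eps .
\]
\end{example}

\begin{example}\label{ex:empty}
Let $g(x)=x+1/2$. Step $0$ is not productive, so with probability at least $1/2$
we have $N_I=0$ and the output is undefined. Running exactly $K$ iterations does
not restore \eqref{solution}. With probability $2^{-K}$ all $K$ gradients are
negative, the iterates stay in $[0,1]$, and $I_K=\emptyset$.
\end{example}

Both problems satisfy Slater's condition. Since $m=1$, they also refute
\cite[Theorem~1]{Bayandina} and \cite[Theorem~6]{BDGST}. The three proofs assert
that $N_I>0$ and that $\sum_k\E[\delta_k/N_I]=0$, where $\delta_k$ is the noise
in $a_k$. The second assertion goes back to \cite[Eq.~(17)]{Bayandina}, which
treats $\delta_k$ as centred given the set of productive steps. However,
$\delta_k$ is centred only given the past, and that set also depends on the
present and future samples.

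\subsection{The Guarantee of the Unchanged Algorithm}

Let $\F_k$ be the $\sigma$-field generated by everything that precedes the draw
of $p_k$, including the choice of $j(k)$. Define
\[
r_k=\begin{cases}
f(x^k)-f_* & \text{if step $k$ is productive},\\
g_{j(k)}(x^k) & \text{otherwise},
\end{cases}
\qquad W_n=\sum_{k<n}(r_k-\eps).
\]
By \eqref{oracle}, the subgradient inequality and $g_{j(k)}(x_*)\le0$,
\begin{equation}\label{drift}
r_k\le\E[a_k\mid\F_k].
\end{equation}
The non-productive terms of $W_n$ are positive. Hence, by convexity,
\begin{equation}\label{jensen}
W_n\ge|I_n|\,\big(f(\bar x^n)-f_*-\eps\big),\qquad
g(\bar x^n)\le\eps\ \text{ if } I_n\ne\emptyset .
\end{equation}
Here and below, a product with the factor $|I_n|=0$ is read as $0$.

Since $2\Theta_0S_K\le2\Theta_0M\sqrt K\le\eps K$, we have $N\le K$. The event
$\{k<N\}$ belongs to $\F_k$. So \eqref{drift}, Lemma~\ref{lem} and the stopping
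rule give, in turn,
\begin{equation}\label{mean}
\E W_N\le\E\sum_{k<N}(a_k-\eps)\le\E\big[2\Theta_0S_N-\eps N\big]\le0 .
\end{equation}
On $\{N_I=0\}$ we have $W_N>0$, so this event cannot have probability one.
Together with \eqref{jensen}, this proves the first corrected theorem.

\begin{theorem}\label{th:old}
Assume \eqref{oracle} and \eqref{theta}. Algorithm~\ref{alg:old} performs at
most $K$ iterations, and $g(\bar x^N)\le\eps$ whenever $N_I>0$. Moreover,
$\E N_I>0$ and
\[
\frac{\E\big[N_I\,f(\bar x^N)\big]}{\E N_I}-f_*\le\eps .
\]
\end{theorem}

\begin{remark}
If $N_I$ is not random, this is exactly the assertion of \cite{Alkousa}. That
assertion also holds for exact subgradients, since then \eqref{mean} holds
without expectations.
\end{remark}

\section{The Modification of the Stopping Rule}\label{sec:new}

To remove the weight $N_I$, we let a run with few productive steps last longer.
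The algorithm stops when the number of productive steps reaches a quota that
decays with time. Put
\[
q_n=\exp\Big(1-\frac{n}{2K}\Big).
\]

\begin{algorithm}[H]
\caption{Adaptive stochastic mirror descent with a decaying quota.}
\label{alg:new}
\begin{algorithmic}[1]
\REQUIRE $\eps$, $x^0\in Q$, $d$, $\Theta_0$, $M$.
\STATE $n\leftarrow0$
\REPEAT
\STATE lines 3--8 of Algorithm~\ref{alg:old}
\UNTIL{$|I_n|\ge2Kq_n$}
\ENSURE $\bar x^N$, where $N=n$.
\end{algorithmic}
\end{algorithm}

We use two textbook facts. The first is Hoeffding's lemma \cite{Hoeffding}: if
$|X|\le b$, then $\E e^{\E X-X}\le e^{b^2/2}$. The second is optional stopping
\cite[Sect.~10.10]{Williams}: a non-negative supermartingale with $Z_0=1$
satisfies $\E Z_\tau\le1$ for every a.s.\ finite stopping time $\tau$.

By \eqref{theta}, $|a_k|\le\sqrt2M\Theta_0\le\eps\sqrt{K/2}$. Apply Hoeffding's
lemma, given $\F_k$, to $X=a_k/(\eps K)$ with $b^2=1/(2K)$. Together with
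\eqref{drift}, it shows that
\[
Z_n=\exp\Big(\frac1{\eps K}\sum_{k<n}(r_k-a_k)-\frac n{4K}\Big)
\]
is a supermartingale with $Z_0=1$. We have $\sum_{k<n}r_k=W_n+\eps n$, and
Lemma~\ref{lem} gives $\sum_{k<n}a_k\le\eps\sqrt{Kn}\le\eps(K+n/4)$. Therefore
\begin{equation}\label{key}
Z_n\ge\frac1{q_n}\exp\Big(\frac{W_n}{\eps K}\Big).
\end{equation}
Both the running time and the accuracy follow from \eqref{key}.

\paragraph{Running time.}
Let $\lambda\ge0$ be any number such that
\begin{equation}\label{lambda}
f(x)\ge f_*-\lambda\eps\qquad\text{for all $x\in Q$ with $g(x)\le\eps$}.
\end{equation}
The algorithm does not use $\lambda$. The value $\lambda=\sqrt{K/2}$ always
qualifies, because $|f(x)-f_*|\le\sqrt2M\Theta_0$ on $Q$.

On $\{N>n\}$ we have $|I_n|<2Kq_n$, so \eqref{jensen} and \eqref{lambda} give
$W_n/(\eps K)\ge-2(1+\lambda)q_n$. If $2(1+\lambda)q_n\le1$, then
$Z_n\ge1/(eq_n)$ on this event by \eqref{key}, and Markov's inequality gives
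$\Prob(N>n)\le eq_n$. Otherwise $e(1+\lambda)q_n>1$. In both cases
\begin{equation}\label{tail}
\Prob(N>n)\le e(1+\lambda)q_n=(1+\lambda)\,e^{2-n/(2K)}.
\end{equation}
In particular $N$ is a.s.\ finite, and
\[
\E N\le1+\int_0^\infty\min\big\{1,(1+\lambda)e^{2-t/(2K)}\big\}\,dt
=1+2K\big(3+\ln(1+\lambda)\big).
\]
If $g(x^0)\le\eps$, then $|I_n|\ge1$ for all $n\ge1$, so the algorithm has
stopped once $2Kq_n\le1$.

\paragraph{Accuracy.}
The stopping rule gives $N_I\ge2Kq_N>0$, so $\bar x^N$ is defined and
$g(\bar x^N)\le\eps$. Also $N_I\le2K$: if $|I_n|=2K$, then $n\ge2K$, so
$q_n\le1$ and the quota is met. Now \eqref{key}, the inequality $e^t\ge1+t$ and
\eqref{jensen} give
\[
Z_N\ge\frac{2K}{N_I}\exp\Big(\frac{W_N}{\eps K}\Big)
\ge\frac{2K}{N_I}+\frac{2W_N}{\eps N_I}
\ge1+\frac2\eps\big(f(\bar x^N)-f_*-\eps\big).
\]
Since $\E Z_N\le1$, we conclude that $\E f(\bar x^N)-f_*\le\eps$. This proves
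the second corrected theorem.

\begin{theorem}\label{th:new}
Assume \eqref{oracle} and \eqref{theta}. Algorithm~\ref{alg:new} stops almost
surely, and $\bar x^N$ is an expected $\eps$-solution of \eqref{problem} as
defined in \eqref{solution}. For every $\lambda\ge0$ satisfying \eqref{lambda},
the tail bound \eqref{tail} holds and
\[
\E N\le1+2K\big(3+\ln(1+\lambda)\big).
\]
If $g(x^0)\le\eps$, then $N\le\lceil2K(1+\ln(2K))\rceil$ in every run.
\end{theorem}

\begin{remark}
Suppose that \eqref{problem} has a Lagrange multiplier, that is, a number
$\mu\ge0$ with $f+\mu g\ge f_*$ on $Q$. Slater's condition, which is assumed in
\cite{BDGST}, guarantees one. Then \eqref{lambda} holds with $\lambda=\mu$ for
every $\eps$. Hence $\E N=O(\eps^{-2})$, the order claimed in \cite{Alkousa}.
Without a multiplier the bound is $O(\eps^{-2}\ln(1/\eps))$.
\end{remark}

\section{Limits of Any Modification}\label{sec:limits}

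Algorithm~\ref{alg:new} gives up two features of the original assertion. From an
infeasible start it has no deterministic iteration bound, and it needs $M$. The
next two examples show that both losses are forced, if the complexity is to be
independent of the dimension. They combine the orthogonality argument of
\cite{NY} with a gradient estimate that is often zero. Lower bounds for unknown
problem parameters, in the spirit of Example~\ref{ex:M}, appear in
\cite{AK,CH,KJ}.

By a \emph{method} we mean any procedure, deterministic given the answers it
receives, that queries one point per iteration and finally returns a point of
$Q$. At each query it receives the values of $f$ and $g$ and one stochastic
subgradient of each. Let $Q$ be the Euclidean unit ball,
$d(x)=\frac12\|x\|_2^2$, $\Theta_0=\sqrt2$, $m=1$ and $\eps<1/2$. Let $T$ be a
positive integer with $\dim\mathbb V\ge T+2$.

\begin{example}\label{ex:T}
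\emph{No method returns almost surely, within $T$ iterations, a point with
$g\le\eps$ on all problems with $M=2$.}

Run the method for at most $T$ iterations, always answering $f=0$, $g=1/2$ and
zero subgradients. Choose a unit vector $v$ orthogonal to the queried points and
to the output, if there is one. Consider $f\equiv0$ with exact gradients, and
$g(x)=1/2+\langle v,x\rangle$ with $\nabla g(x,\zeta)$ equal to $0$ or $2v$,
each with probability $1/2$. This problem is feasible. With probability at least
$2^{-T}$ it produces the answers above. The method then either has not stopped,
or returns a point with $g=1/2>\eps$.
\end{example}

\begin{example}\label{ex:M}
\emph{Suppose a method is not given $M$ and returns an expected $\eps$-solution
of every problem. Then it takes more than $T$ iterations on the problem
$f\equiv0$, $g\equiv-1$ with zero subgradients.}

Suppose it takes at most $T$. Choose a unit vector $v$ orthogonal to its queries
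and its output. Replace $f$ by $\langle v,x\rangle$, and let $\nabla f(x,\xi)$
equal $v/\rho$ with probability $\rho$ and $0$ otherwise. With probability at
least $(1-\rho)^T$ the method receives the same answers and returns the same
point, whose error is now $1$. The error is never negative. So its expectation
is at least $(1-\rho)^T$, which exceeds $\eps$ for small $\rho>0$, a
contradiction.
\end{example}

Example~\ref{ex:T} with $T=K$ shows that no other choice of step-sizes, stopping
rule or output could satisfy the conclusion of \cite[Theorem~2]{Alkousa} as it
is written.

\section{Conclusions}

The guarantee in expectation stated in \cite{Alkousa,Bayandina,BDGST} fails
already in dimension one. The algorithm does achieve the stated accuracy, within
the stated number of iterations, for the expectation weighted by the number of
productive steps. A decaying quota of productive steps restores the unweighted
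guarantee, at the price of knowing $M$ and of a random running time. Both
results rest on the single telescoping inequality \eqref{telescope}. We do not
know whether the term $\ln(1+\lambda)$ in Theorem~\ref{th:new} can be removed.

\begin{thebibliography}{99}

\bibitem{Alkousa} Alkousa, M.S.: On modification of an adaptive stochastic
mirror descent algorithm for convex optimization problems with functional
constraints. arXiv:1904.09513 (2019)

\bibitem{AJ} Aolaritei, L., Jordan, M.I.: Stopping rules for stochastic gradient
descent via anytime-valid confidence sequences. arXiv:2512.13123 (2025)

\bibitem{AK} Attia, A., Koren, T.: How free is parameter-free stochastic
optimization? arXiv:2402.03126 (2024)

\bibitem{ACG} Auer, P., Cesa-Bianchi, N., Gentile, C.: Adaptive and
self-confident on-line learning algorithms. J. Comput. Syst. Sci.
\textbf{64}(1), 48--75 (2002)

\bibitem{Bayandina} Bayandina, A.: Adaptive stochastic mirror descent for
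constrained optimization. arXiv:1705.02031 (2017)

\bibitem{BDGST} Bayandina, A., Dvurechensky, P., Gasnikov, A., Stonyakin, F.,
Titov, A.: Mirror descent and convex optimization problems with non-smooth
inequality constraints. In: Large-Scale and Distributed Optimization,
pp.~181--213. Springer, Cham (2018). arXiv:1710.06612

\bibitem{CH} Carmon, Y., Hinder, O.: The price of adaptivity in stochastic
convex optimization. arXiv:2402.10898 (2024)

\bibitem{DHS} Duchi, J., Hazan, E., Singer, Y.: Adaptive subgradient methods for
online learning and stochastic optimization. J. Mach. Learn. Res. \textbf{12},
2121--2159 (2011)

\bibitem{Hoeffding} Hoeffding, W.: Probability inequalities for sums of bounded
random variables. J. Amer. Statist. Assoc. \textbf{58}, 13--30 (1963)

\bibitem{KJ} Khaled, A., Jin, C.: Tuning-free stochastic optimization.
arXiv:2402.07793 (2024)

\bibitem{LanZhou} Lan, G., Zhou, Z.: Algorithms for stochastic optimization with
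expectation constraints. arXiv:1604.03887 (2016)

\bibitem{NJLS} Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A.: Robust
stochastic approximation approach to stochastic programming. SIAM J. Optim.
\textbf{19}(4), 1574--1609 (2009)

\bibitem{NY} Nemirovski, A., Yudin, D.: Problem Complexity and Method Efficiency
in Optimization. Wiley, New York (1983)

\bibitem{Polyak} Polyak, B.T.: A general method of solving extremum problems.
Soviet Math. Dokl. \textbf{8}, 593--597 (1967)

\bibitem{SRR} Shin, J., Ramdas, A., Rinaldo, A.: On the bias, risk and
consistency of sample means in multi-armed bandits. arXiv:1902.00746 (2019)

\bibitem{Upadhyay} Upadhyay, A., Moon, S.B., Luo, Z., Hashemi, A.: Variance
reduction for stochastic switching in functionally constrained federated
optimization. arXiv:2601.16897 (2026)

\bibitem{Williams} Williams, D.: Probability with Martingales. Cambridge
University Press (1991)

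\end{thebibliography}
\end{document}
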